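# Two Forward Passes Recover the Average Posterior Variance of an Exact Prior-Data Fitted Network

Claude

*Autonomous unpublished manuscript*

## Abstract

A prior-data fitted network (PFN) returns predictive distributions, but not the posterior behind them. Existing methods for its epistemic uncertainty posit a contraction rate, train additional components, or call the network many times. We show that two calls on the observed data suffice, provided the data come from the network's prior and the network returns the exact posterior predictive, also at training features. The prior is otherwise arbitrary and unknown. For labels in $[0,1]$, we estimate the posterior variance of the conditional mean, averaged over features, with root mean squared error at most $2\sqrt{R/n}$. Here $R$ is the Bayes risk at half the sample size. We obtain finite-sample credible intervals for conditional means and quantiles that are valid on average over features and need no smoothness or rate parameter. Among methods that call the network only on subsets of the observed rows, no number of calls improves the worst-case error rate, or the Chebyshev factor in our constant-width intervals for means. With a single call on the observed table, the optimal error over priors on $s$-Hölder functions of $d$ uniform features has order $n^{-1/2-s/(2s+d)}$.

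## 1 Introduction

Prior-data fitted networks such as TabPFN (Müller et al., 2022; Hollmann et al., 2025) are pretrained on tables simulated from a prior. One forward pass then approximates the posterior predictive distribution (PPD) of that prior. The PPD blends label noise with uncertainty about the data-generating law. Inference on a conditional mean or quantile requires the second part alone.

Nagler and Rügamer (2025) proposed a fast solution, the approximate martingale posterior (AMP). It calls the network once and builds a posterior around the output, with a spread derived from the minimax rate for twice differentiable functions. That spread does not depend on how much the network has actually learned. This leaves open whether the network's own posterior spread can be obtained at comparable cost. The PPD at a test point cannot reveal it, because many splits into noise and uncertainty give the same PPD (Bergna et al., 2026).

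In this article, we recover the average spread by comparing the PPD with the labels it was conditioned on. Let $g$ be the predictive mean given the first $n-k$ rows, and let $\mu_n$ be the predictive mean given all $n$ rows. We show that

$$
\frac1k\sum_{i=n-k+1}^{n}\{\mu_n(X_i)-g(X_i)\}\{Y_i-g(X_i)\}
$$

estimates the posterior expected squared error of $g$. After taking square roots, the estimation error is of order $k^{-1/2}$, uniformly over all priors.

**Our contributions.** Items 1–4 assume an exact PFN and data drawn from its prior.

1. We prove a finite-sample bound for this statistic with bounded labels. It involves no likelihood, smoothness, dimension or contraction rate (Theorem 1).
2. We derive two-call credible intervals for conditional means and quantiles that are valid on average over features. For means under homoscedastic noise, they are valid at every feature value (Corollaries 2 and 3).
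3. We show that further calls on observed rows improve neither the worst-case error rate nor the constant in common-width intervals for means. For binary labels, we also characterize the feature averages that such calls can estimate (Theorem 5).
4. We find the optimal error rate of one-call methods over Hölder classes, and show that the second call is needed to adapt to the prior (Theorem 6).
5. We bound the effect of an inexact network on the statistic (Proposition 7).

**Related work.** Ng et al. (2025) run the predictive resampling scheme of Fong et al. (2023) with one network call per imputed row. Fortini et al. (2026) use $n$ calls on prefixes of the table, a central limit theorem, and a rate exponent that must be supplied. Braun et al. (2026) train an additional posterior head. Closest to us, Strebl and Jahn (2026) compute the posterior covariance of an exact PFN by appending synthetic rows, with several calls per feature value. Their identity is related to the pair predictions of Johnson et al. (2024). It is pointwise and exact, whereas we estimate averages, with two calls in total and no synthetic labels.

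The algebra behind our statistic has classical antecedents. In linear data assimilation, Desroziers et al. (2005) identify the analysis error covariance with the expected product of increments and residuals. Covariance penalties (Efron, 2004) and WAIC (Watanabe, 2010) also exploit the gap between in-sample and out-of-sample fit. Estimating the loss of a pilot on a second sample follows Robins and van der Vaart (2006), whose rates depend on an assumed smoothness. Average coverage goes back to Wahba (1983), and Armstrong et al. (2022) obtain it from moment bounds. To our knowledge, the guarantee for the realized posterior under every prior and the matching lower bounds are new.

## 2 Background

### 2.1 Prior-data fitted networks

Let $\nu$ be a feature distribution and $\Pi$ a prior on conditional distributions $F(\cdot\mid x)$, indexed measurably by a standard Borel space. Draw $F\sim\Pi$. Given $F$, draw iid rows with $X_i\sim\nu$ and $Y_i\sim F(\cdot\mid X_i)$, and write $\mathcal D_m$ for the first $m$ rows. Probabilities and expectations refer to this joint law, and $\|\cdot\|$ is the norm of $L_2(\nu)$.

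We call a PFN *exact* if a call with context $\mathcal D_m$ returns

$$
P_m(\cdot\mid x)=\int F(\cdot\mid x)\,\Pi(dF\mid\mathcal D_m)
$$

at every queried $x$, including features that occur in the context. One call may query any number of features. The user does not know $\Pi$. Except in Section 3.5, the PFN is exact.

### 2.2 Epistemic uncertainty

For a function $h(x,y)$ with values in $[0,1]$, set $Z_i=h(X_i,Y_i)$ and

$$
f(x)=\int h(x,y)\,F(dy\mid x),\qquad \mu_m(x)=\int h(x,y)\,P_m(dy\mid x).
$$

The default is $h(x,y)=y$ for labels in $[0,1]$, so that $f$ is the conditional mean. Indicator functions will handle quantiles of arbitrary real labels. Define

$$
v(x)=\operatorname{Var}\{f(x)\mid\mathcal D_n\},\qquad \bar v=\int v\,d\nu,\qquad R_m=\mathbb E\|f-\mu_m\|^2 .
$$

The average posterior variance $\bar v$ depends on the observed table. The Bayes risk $R_m$ is at most the prior-averaged risk of any estimator based on $m$ rows. It is therefore at most the minimax risk of every class that carries the prior.

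Intervals $I(x)$ for a summary $\theta(x)$ of $F(\cdot\mid x)$ have *average credibility*

$$
\int \Pi\{\theta(x)\in I(x)\mid\mathcal D_n\}\,\nu(dx).
$$

If this is at least $1-\alpha$ with probability $1-\delta$, then the interval at a fresh test feature covers with probability at least $1-\alpha-\delta$.

### 2.3 Approximate martingale posteriors

The copula updates of AMP act on the scale of probability levels. For a continuous PPD, its interval for a conditional quantile therefore lies between two quantiles of $P_n(\cdot\mid x)$, at levels whose distribution does not depend on the data. The distance between these levels is designed to shrink like $n^{-2/(1.1d+4)}$. Our quantile intervals have the same form, but their levels are estimated.

## 3 Auditing a PFN with its training labels

### 3.1 The audit statistic

Fix $1\le k\le n$ and put $n_0=n-k$. We call the last $k$ rows the *audited rows*. Let the transform $h$, a pilot $g(x)\in[0,1]$ and a weight $w(x)\in[0,1]$ be arbitrary measurable functions that may depend on $\mathcal D_{n_0}$. The posterior expected loss of the pilot is

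$$
L=\mathbb E\Big[\int w\,(f-g)^2\,d\nu\;\Big|\;\mathcal D_n\Big]=\int w\,\{v+(\mu_n-g)^2\}\,d\nu . \tag{1}
$$

We estimate it by

$$
\hat L=\frac1k\sum_{i>n_0}w(X_i)\{\mu_n(X_i)-g(X_i)\}\{Z_i-g(X_i)\}. \tag{2}
$$

The audited rows stay in the context when $\mu_n$ is computed.

**Theorem 1.** *For every prior $\Pi$, every $\nu$ and every $\delta\in(0,1)$, the following hold.*

*(a) $\mathbb E(\hat L-L)^2\le \mathbb EL/k$.*

*(b) With probability at least $1-\delta$,*

$$
\Big|\sqrt{\hat L_+}-\sqrt L\Big|\le\epsilon:=3.5\sqrt{\log(3/\delta)/k},\qquad\text{where }\hat L_+=\max(\hat L,0).
$$

The proof is in Appendix A. An oracle who knew $f$ could replace $\mu_n$ by $f$ in (2) and would obtain an iid average centered at the true loss. This average is affine in $f$, so the network can compute its posterior expectation, which is $\hat L$. Jensen's inequality then transfers the oracle's concentration to $\hat L$. The posterior itself need not concentrate.

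From now on $w\equiv1$. Taking $w$ to be an indicator gives the corresponding statements for a subgroup. By (1), the estimator

$$
\hat v=\hat L-\|\mu_n-g\|^2
$$

satisfies $\hat v-\bar v=\hat L-L$. We treat $\nu$ as known when evaluating such norms; see Section 3.6.

Our default pilot is the output $g=\mu_{n_0}$ of a first call, for which $\mathbb EL=R_{n_0}$. For even $n$ and $k=n/2$, Theorem 1 gives

$$
\{\mathbb E(\hat v-\bar v)^2\}^{1/2}\le\sqrt{2R_{n/2}/n}\le 2\sqrt{R_{n/2}/n}. \tag{3}
$$

In particular, $\hat v/\bar v\to1$ in probability whenever $nR_{n/2}\to\infty$ and $R_{n/2}=O_P(\bar v)$. The first condition says that learning is slower than parametric. The second says that doubling the sample does not make the posterior collapse. Neither requires knowing a rate.

### 3.2 Credible intervals for means and quantiles

With $\epsilon$ from Theorem 1, define the upper bound

$$
\hat v^+=\max\Big\{0,\ \big(\sqrt{\hat L_+}+\epsilon\big)^2-\|\mu_n-g\|^2\Big\}.
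$$

**Corollary 2 (means).** *Let $\alpha\in(0,1)$. For every prior, the following hold together with probability at least $1-\delta$.*

*(a) $\bar v\le\hat v^+\le\bar v+4\epsilon\sqrt L+4\epsilon^2$.*

*(b) The intervals $\mu_n(x)\pm\sqrt{\hat v^+/\alpha}$ for $f(x)$ have average credibility at least $1-\alpha$. The $L_2(\nu)$ ball around $\mu_n$ with the same radius has posterior probability at least $1-\alpha$.*

*(c) Suppose that, for $\Pi$-almost every $F$, the variance of $h(x,Y)$ under $F(\cdot\mid x)$ does not depend on $x$. Let $V(x)$ be its variance under $P_n(\cdot\mid x)$, and put $\hat v^+(x)=\hat v^++V(x)-\int V\,d\nu$. Then, for every $x$,*

$$
v(x)\le\hat v^+(x)\le v(x)+4\epsilon\sqrt L+4\epsilon^2,
$$

*and $\mu_n(x)\pm\sqrt{\hat v^+(x)/\alpha}$ has posterior probability at least $1-\alpha$.*

Now let the labels be arbitrary real numbers, and let $\theta(x)=\inf\{y:F(y\mid x)\ge\varphi\}$ for some $\varphi\in(0,1)$. Write $t_u(x)$ for the $u$-quantile of the first call, $P_{n_0}(\cdot\mid x)$. For each $u$ in the grid $\mathcal U=(\varphi+\mathbb Z/k)\cap(0,1)$, apply (1) and (2) with $h(x,y)=\mathbf 1\{y\le t_u(x)\}$ and $g\equiv u$. This gives a loss $L(u)$ and the statistic

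$$
\hat L(u)=\frac1k\sum_{i>n_0}\big\{P_n(t_u(X_i)\mid X_i)-u\big\}\big\{\mathbf 1(Y_i\le t_u(X_i))-u\big\}.
$$

Put $\epsilon'=3.5\sqrt{\log(3k/\delta)/k}$ and $U(u)=(\sqrt{\hat L(u)_+}+\epsilon')^2$. Let $\hat\gamma$ be the smallest positive multiple $\gamma$ of $1/k$ such that

$$
\gamma<\min(\varphi,1-\varphi)\qquad\text{and}\qquad U(\varphi-\gamma)+U(\varphi+\gamma)\le\alpha\gamma^2 .
$$

Report $I(x)=[t_{\varphi-\hat\gamma}(x),\,t_{\varphi+\hat\gamma}(x)]$, or $I(x)=\mathbb R$ if there is no such $\gamma$.

**Corollary 3 (quantiles).** *Let $L^*=\max_{u\in\mathcal U}L(u)$. For every prior, with probability at least $1-\delta$, the intervals $I(x)$ have average credibility at least $1-\alpha$, and*

$$
\hat\gamma\le\sqrt{2/\alpha}\,\big(\sqrt{L^*}+2\epsilon'\big)+1/k
$$

*whenever the right side is less than $\min(\varphi,1-\varphi)$. If the distribution functions $P_{n_0}(\cdot\mid x)$ are continuous, then every estimator $\hat F$ based on $\mathcal D_{n_0}$ satisfies*

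$$
\mathbb EL^*\le4\,\mathbb E\int\sup_y|\hat F(y\mid x)-F(y\mid x)|^2\,\nu(dx).
$$

Up to a term of order $\sqrt{\log k/k}$, the levels thus contract as fast as any estimator can learn $F$ under the prior. This does not contradict frequentist barriers to adaptation (Low, 1997), because credibility refers to the prior.

The same two calls carry information about dependence across features, which Nagler and Rügamer (2025) identify as the missing ingredient for joint inference. For audited rows $i,j$, let

$$
C_{ij}=\operatorname{Cov}\{f(X_i),f(X_j)\mid\mathcal D_n\},\qquad \hat C_{ij}=\{\mu_n(X_i)-g(X_i)\}\{Z_j-\mu_n(X_j)\}.
$$

**Proposition 4 (covariances).** *Let $A$ be a $k\times k$ matrix of operator norm at most one that depends only on $\mathcal D_{n_0}$ and the audited features. For every prior,*

$$
\mathbb E\Big\{\frac1k\sum_{i,j}A_{ij}(\hat C_{ij}-C_{ij})\Big\}^2\le\frac{\mathbb EL}{4k}.
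$$

For example, $A$ may average over pairs of features at a given distance. The proofs for this subsection are in Appendix B.

### 3.3 Optimality

A *real-data method* sees $\mathcal D_n$ and knows $\nu$. It may call the PFN any number of times on subsets of the observed rows, and each call returns the PPD at all features. It may be adaptive and randomized, but it does not know $\Pi$. This class contains our method, leave-one-out and subsampling methods, and methods based on prefixes of the table.

In Sections 3.3 and 3.4, the labels are binary and $\nu$ is uniform on $[0,1]^d$. For a law $H$ on $[0,1]$, let $\Pi_{H,K}$ be the prior under which $f$ is constant on each of $K$ cells of equal volume, with iid values from $H$.

**Theorem 5.**

*(a) Let $1/n\le b\le1/8$. For every real-data method with output $\tilde v$, there is a prior with $R_m\le2b$ for all $m$ under which*

$$
\mathbb P\Big(|\tilde v-\bar v|\ge\tfrac1{20}\sqrt{b/n}\Big)\ge\tfrac13 .
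$$

*(b) Suppose a real-data method returns a half-width $W$ such that, under every prior, the intervals $\mu_n(x)\pm W$ have average credibility at least $1-\alpha$ with probability at least $1-\delta$. Let $H$ be any law with mean $1/2$ and variance $b\in(0,\alpha/4)$. Under $\Pi_{H,K}$, as $K\to\infty$, we have $\bar v\to b$ and*

$$
\liminf_{K\to\infty}\mathbb P(W>r)\ge1-\delta\qquad\text{for every }r<\sqrt{b/\alpha}.
$$

*(c) For continuous $\psi:[0,1]\to\mathbb R$, let $T_\psi=\mathbb E[\int\psi(f)\,d\nu\mid\mathcal D_n]$. There are real-data methods $\hat T_n$ with $\sup_\Pi\mathbb E|\hat T_n-T_\psi|\to0$ if and only if $\psi$ is a polynomial of degree at most two.*

The proof is in Appendix C. Part (a) matches (3), so two calls attain the best worst-case rate available from any number of calls.

Part (b) shows that the factor $\alpha^{-1/2}$ in Corollary 2(b) is necessary for intervals of common width, even when $H$ is nearly Gaussian. For these priors, Corollary 2(a) gives the matching half-width $(1+o(1))\sqrt{b/\alpha}$ when $k=n/2$, $nb\to\infty$ and $K$ is large enough.

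Part (c) separates the two usual measures of epistemic uncertainty. The average posterior variance can be estimated uniformly over priors. The average mutual information between $F$ and a new label cannot, because the entropy is not quadratic.

### 3.4 The role of the second call

AMP makes a single call, on the observed table. We call any method with this access a *one-call method*. Theorem 1 still applies to such methods if the pilot is computed without the network.

For $s>0$, let $\mathcal H^s$ be the functions $[0,1]^d\to[0,1]$ whose partial derivatives up to order $\lceil s\rceil-1$ are bounded by one, and whose top-order derivatives are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant one. Let $\mathcal H^0$ contain all measurable functions into $[0,1]$. Put

$$
\rho_n=n^{-1/2-s/(2s+d)} .
$$

**Theorem 6.** *Fix $s\ge0$ and $d$. There are constants $c,C>0$ such that the following hold for all large $n$.*

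*(a) Some one-call method satisfies $\mathbb E(\hat v-\bar v)^2\le C\rho_n^2$ under every prior on $\mathcal H^s$.*

*(b) For every one-call method with output $\tilde v$, there is a prior on $\mathcal H^s$ under which $\mathbb P(|\tilde v-\bar v|\ge c\rho_n)\ge1/3$.*

*(c) If a one-call method satisfies $\mathbb P(\tilde v\ge\bar v)\ge0.9$ under every prior on $\mathcal H^s$, then $\mathbb P(\tilde v\ge c\rho_n)\ge1/2$ under some point-mass prior on $\mathcal H^s$.*

The proof is in Appendix D. The error $\rho_n$ is polynomially smaller than the minimax risk $n^{-2s/(2s+d)}$. A single call can therefore detect posterior variances far below the worst-case scale on which AMP is based.

Part (c) shows that a single call cannot adapt fully. Under a point-mass prior $\bar v=0$, and two calls give $\hat v^+=O(1/n)$. A valid one-call bound remains of order at least $\rho_n$.

### 3.5 The role of approximation error

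Theorem 1 allows any pilot, so errors in the first call do not affect validity. Suppose the second call returns $\tilde\mu$ instead of $\mu_n$, and let $\tilde L$ be the resulting statistic.

**Proposition 7.** *Write $\tilde\mu-\mu_n=e_1+e_2$, where $e_1$ lies in the span of $N$ functions that are orthonormal in $L_2(\nu)$. These functions may depend on $F$ and $\mathcal D_{n_0}$, but not on the audited rows, and the user need not know them. Then*

$$
\mathbb E|\tilde L-\hat L|\le\big(\mathbb E\|e_1\|^2\big)^{1/2}\big(\mathbb EL+N/k\big)^{1/2}+\mathbb E\,\frac1k\sum_{i>n_0}|e_2(X_i)| .
$$

The proof is in Appendix B. If $e_2=0$, then $\mathbb E\|e_1\|^2$ is the network's excess mean squared error on fresh test points. If also $N=O(k\,\mathbb EL)$, the effect on the statistic is $o(\mathbb EL)$ as soon as this excess error is $o(\mathbb EL)$.

Without such structure, the bound requires errors at the training features that are small compared with $L$ itself. Section 4.1 shows that no real-data method can avoid a requirement of this size.

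### 3.6 Computation

**Algorithm 1 (two-call audit).**

1. Call the PFN on the first $n-k$ rows. Record its means $g$, or its quantiles $t_u$, at the audited and test features.
2. Call the PFN on all $n$ rows and query the same features.
3. Compute $\hat L$, or $\hat L(u)$ for $u\in\mathcal U$.
4. Return the intervals of Corollary 2 or Corollary 3.

Beyond the two calls, the audit costs $O(k)$ operations for means and $O(k^2)$ for quantiles. The quantile intervals do not use $\nu$.

For means, $\|\mu_n-g\|^2$ can be estimated from $k$ unlabeled features. The conditional variance of this estimate is at most $L/k$, so the error rate is unchanged. The term may also be dropped, which only widens the intervals.

## 4 Examples

### 4.1 Independent cells

Take $\Pi_{H,K}$ with mean $1/2$ and variance $b$, and suppose that no two observed features share a cell. In every unvisited cell, the PPD is a fair coin whatever the value of $b$. A rule that uses only the PPD at such a test point, $n$ and $d$ cannot distinguish certainty ($b=0$) from complete ignorance ($b=1/4$).

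At an observed feature, however, $\mu_n(X_i)=1/2+2b(2Y_i-1)$. With $g\equiv1/2$, every summand of (2) equals $b$ exactly.

These predictions differ by only $2b$ from those of the point mass at $f\equiv1/2$, and the data have the same law under both priors. Any real-data method that separates them must therefore be sensitive to errors of size $2b$ in the visited cells.

### 4.2 Smooth priors

Let $d=10$, with uniform features and labels in $[0,1]$. The table gives the order of the half-widths in Corollary 2(b), as upper bounds in probability, next to the design rate of AMP. The one-call method uses a pilot that is rate-optimal for $\mathcal H^2$.

| Prior supported on | AMP | One call | Two calls |
|---|---|---|---|
| $\mathcal H^2$ | $n^{-2/15}$ | $n^{-1/7}$ | $n^{-1/7}$ |
| additive functions in $\mathcal H^2$ | $n^{-2/15}$ | $n^{-9/28}$ | $n^{-2/5}$ |
| one function in $\mathcal H^2$ | $n^{-2/15}$ | $n^{-9/28}$ | $n^{-1/2}$ |

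The entries follow from Corollary 2(a) and the classical risks $n^{-2/7}$ and $n^{-4/5}$ (Stone, 1982, 1985). The two-call procedure is the same in all three rows.

## 5 Discussion

For an exact PFN, the average posterior spread need not be postulated or simulated. It is visible in how far the predictions move toward their own training labels. Two calls measure it at the optimal worst-case rate under every prior, and the measurement yields intervals for conditional means and quantiles.

**Limitations.** The guarantees concern data from the network's prior. They are not frequentist guarantees for every fixed $F$. Apart from Corollary 2(c), credibility is averaged over features or refers to an $L_2$ ball, and we do not construct uniform bands.

The factor $\alpha^{-1/2}$ is $3.16$ at the 90% level, against $1.64$ for a Gaussian posterior. We prove it optimal only for common-width intervals for means, and only among real-data methods. The constant in $\epsilon$ is not optimized and is very conservative for a few hundred rows.

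Finally, we report no experiments. Strebl and Jahn (2026) find that some current networks copy the label of a duplicated row, and our method is invalid for those. Whether other trained networks are accurate enough at their training features is an empirical question.

## A Proof of Theorem 1

Let $\mathcal G=\sigma(F,\mathcal D_{n_0})$ and define

$$
\ell=\int w(f-g)^2\,d\nu,\qquad \xi_i=w(X_i)\{f(X_i)-g(X_i)\}\{Z_i-g(X_i)\},\qquad \bar\xi=\frac1k\sum_{i>n_0}\xi_i .
$$

Given $\mathcal G$, the functions $h,f,g,w$ are fixed and the audited rows are iid with $\mathbb E[Z_i\mid X_i,\mathcal G]=f(X_i)$. Since $|Z_i-g(X_i)|\le1$ and $0\le w\le1$,

$$
|\xi_i|\le1,\qquad \mathbb E[\xi_i\mid\mathcal G]=\ell,\qquad \mathbb E[\xi_i^2\mid\mathcal G]\le\ell . \tag{4}
$$

Given $\mathcal D_n$, the only random quantity in $\xi_i$ is $f(X_i)$, whose conditional mean is $\mu_n(X_i)$. Hence

$$
(\hat L-L,\ L)=\mathbb E[(\bar\xi-\ell,\ \ell)\mid\mathcal D_n].
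$$

Conditional Jensen gives, for every convex $\Gamma:\mathbb R^2\to[0,\infty)$,

$$
\mathbb E\,\Gamma(\hat L-L,L)\le\mathbb E\,\Gamma(\bar\xi-\ell,\ell). \tag{5}
$$

**Part (a).** Take $\Gamma(a,b)=a^2$. By (4), the right side of (5) is at most $\mathbb E\ell/k=\mathbb EL/k$.

**Part (b).** Define

$$
\Psi(a,b)=\sup_{|\lambda|\le1}(\lambda a-\lambda^2b).
$$

This function is nonnegative, and it is convex as a supremum of linear functions.

Since $e^z\le1+z+z^2$ for $|z|\le1$, (4) implies

$$
\mathbb E\big[\exp\{k\lambda(\bar\xi-\ell)-k\lambda^2\ell\}\mid\mathcal G\big]\le1,\qquad |\lambda|\le1 .
$$

For $t>0$, the event $k\Psi(\bar\xi-\ell,\ell)>t$ is the event

$$
|\bar\xi-\ell|>\min_{0<\lambda\le1}\{\lambda\ell+t/(k\lambda)\}.
$$

The minimizer is $\mathcal G$-measurable. Markov's inequality, applied with this minimizer and with its negative, bounds the probability of the event by $2e^{-t}$. Therefore

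$$
\mathbb E\exp\{k\Psi(\bar\xi-\ell,\ell)/2\}\le1+\int_0^\infty\tfrac12e^{t/2}\cdot2e^{-t}\,dt=3 .
$$

Apply (5) with $\Gamma=\exp(k\Psi/2)$, and then Markov's inequality. With probability at least $1-\delta$,

$$
\Psi(\hat L-L,L)\le\tau:=2\log(3/\delta)/k .
$$

On this event, $|\hat L-L|\le\lambda L+\tau/\lambda$ for every $\lambda\in(0,1]$. Put $z=\sqrt{L+\tau}$ and choose $\lambda=\sqrt\tau/z$ to get $|\hat L-L|\le2\sqrt\tau\,z$. Consequently,

$$
(z-\sqrt\tau)^2-2\tau\le\hat L\le(z+\sqrt\tau)^2 .
$$

The left inequality gives $\sqrt L\le\sqrt{\hat L_+}+(1+\sqrt2)\sqrt\tau$. The right inequality gives $\sqrt{\hat L_+}\le\sqrt L+2\sqrt\tau$. Finally, $(1+\sqrt2)\sqrt2<3.5$. ∎

## B Proofs of the corollaries and propositions

**Corollary 2.** On the event of Theorem 1(b),

$$
\sqrt L\le\sqrt{\hat L_+}+\epsilon\le\sqrt L+2\epsilon .
$$

Squaring and subtracting $\|\mu_n-g\|^2$ proves (a), by (1).

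Part (b) follows from Markov's inequality under the posterior, because $\mathbb E[\|f-\mu_n\|^2\mid\mathcal D_n]=\bar v\le\hat v^+$.

For (c), let $\sigma^2(F)$ be the common noise variance. The law of total variance gives $V(x)=\mathbb E[\sigma^2(F)\mid\mathcal D_n]+v(x)$. Hence $v(x)=\bar v+V(x)-\int V\,d\nu$, and $\hat v^+(x)-v(x)=\hat v^+-\bar v$ for every $x$. Now use (a) and Chebyshev's inequality. ∎

**Corollary 3.** The grid $\mathcal U$ has at most $k$ points. By Theorem 1(b) and a union bound, with probability at least $1-\delta$,

$$
L(u)\le U(u)\le\big(\sqrt{L^*}+2\epsilon'\big)^2\qquad\text{for all }u\in\mathcal U. \tag{6}
$$

If $\theta(x)>t_{\varphi+\gamma}(x)$, then $F(t_{\varphi+\gamma}(x)\mid x)<\varphi$. If $\theta(x)<t_{\varphi-\gamma}(x)$, then $F(t_{\varphi-\gamma}(x)\mid x)\ge\varphi$. In either case, $|F(t_u(x)\mid x)-u|\ge\gamma$ for the corresponding $u=\varphi\pm\gamma$.

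Since $\hat\gamma$ is a function of $\mathcal D_n$, Markov's inequality bounds the average posterior probability of a miss by

$$
\{L(\varphi-\hat\gamma)+L(\varphi+\hat\gamma)\}/\hat\gamma^2\le\alpha .
$$

By (6), every admissible $\gamma\ge\sqrt{2/\alpha}(\sqrt{L^*}+2\epsilon')$ satisfies the selection rule. This proves the bound on $\hat\gamma$.

For the last claim, continuity gives $P_{n_0}(t_u(x)\mid x)=u$. Writing $\|\cdot\|_\infty$ for the supremum over $y$ at a fixed $x$, we obtain

$$
\mathbb EL^*\le\mathbb E\int\|F-P_{n_0}\|_\infty^2\,d\nu .
$$

Moreover, $\|P_{n_0}-\hat F\|_\infty\le\mathbb E[\|F-\hat F\|_\infty\mid\mathcal D_{n_0}]$. The triangle inequality and Jensen's inequality give the factor four. ∎

**Proposition 4.** Write $a_i=f(X_i)-g(X_i)$ and $\varepsilon_j=Z_j-f(X_j)$. Then $\mathbb E[a_i\varepsilon_j\mid\mathcal D_n]=\hat C_{ij}-C_{ij}$. By Jensen's inequality, it suffices to bound $\mathbb E(a^\top A\varepsilon)^2/k^2$.

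Given $\mathcal G$ and the audited features, the $\varepsilon_j$ are independent and centered, with variance at most $1/4$. Thus

$$
\mathbb E(a^\top A\varepsilon)^2\le\tfrac14\,\mathbb E\sum_ia_i^2=\tfrac k4\,\mathbb EL. \qquad ∎
$$

**Proposition 7.** We have

$$
\tilde L-\hat L=\frac1k\sum_{i>n_0}(e_1+e_2)(X_i)\{Z_i-g(X_i)\}.
$$

The contribution of $e_2$ is at most $k^{-1}\sum_i|e_2(X_i)|$.

Let $\phi_1,\dots,\phi_N$ be the orthonormal functions, and put $S_j=k^{-1}\sum_{i>n_0}\phi_j(X_i)\{Z_i-g(X_i)\}$. The contribution of $e_1$ is at most $\|e_1\|(\sum_jS_j^2)^{1/2}$. Given $\mathcal G$, the variable $S_j$ has mean $\langle\phi_j,f-g\rangle$ and variance at most $1/k$. Bessel's inequality yields $\mathbb E\sum_jS_j^2\le\mathbb EL+N/k$, and Cauchy–Schwarz finishes the proof. ∎

## C Proof of Theorem 5

Let $E_K$ be the event that the observed features lie in distinct cells. Its complement has probability at most $n^2/K$. Throughout, $n$ is fixed while $K\to\infty$.

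**Part (a).** For a set $B$ of cells, define a prior $\Pi_B$ as follows. Outside $B$, $f=1/2$. On each cell in $B$, $f$ equals $0$ or $1$ according to an independent fair coin. Then

$$
R_m\le\frac{|B|}{4K}\quad\text{for all }m,\qquad \Big|\bar v-\frac{|B|}{4K}\Big|\le\frac n{4K}.
$$

A call on observed rows returns $1/2$, except in cells of $B$ visited by the context, where it returns the observed label. All answers are therefore functions of $\mathcal D_n$ and the $n$ indicators of whether $X_i$ lies in a cell of $B$.

Under hypothesis $j\in\{0,1\}$, include each cell in $B$ independently with probability $\pi_j$, where

$$
\pi_0=4b,\qquad \pi_1=4b+\tfrac12\sqrt{b/n}\le4.5\,b .
$$

On $E_K$, the labels are fair coins and the indicators are iid Bernoulli$(\pi_j)$, independent of the labels. The Kullback–Leibler divergence between the two laws of the indicators is at most

$$
\frac{n(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le\frac18 .
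$$

By Pinsker's inequality, the two laws of the method's output are within total variation $1/4+o(1)$.

Under hypothesis $j$, $\bar v\to\pi_j/4$ in probability. The two limits differ by $\frac18\sqrt{b/n}$. Hence, under one of the hypotheses, $|\tilde v-\bar v|\ge\frac1{20}\sqrt{b/n}$ with probability at least $3/8-o(1)$. Also $|B|/(4K)\le2b$ with probability tending to one. For large $K$, averaging over $B$ yields a fixed prior with the stated properties.

**A common step for (b) and (c).** Let $H$ have mean $m_1\in(0,1)$ and second moment $m_2$. On $E_K$, the labels under $\Pi_{H,K}$ are iid Bernoulli$(m_1)$. A call on observed rows predicts:

- $m_1$ in cells that its context does not visit;
- $m_2/m_1$ in cells with label one;
- $(m_1-m_2)/(1-m_1)$ in cells with label zero.

If $H'$ has the same first two moments as $H$, the output of any real-data method therefore has laws within total variation $n^2/K$ under $\Pi_{H,K}$ and $\Pi_{H',K}$. In all but at most $n$ cells, the posterior equals the prior.

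**Part (b).** The last observation gives $\bar v\to b$. Choose $r'$ with $\max(r,\sqrt b)<r'<\sqrt{b/\alpha}$, and put $\alpha'=b/r'^2\in(\alpha,1)$. Note that $r'<1/2$.

Let $H'$ put mass $\alpha'/2$ on each of $1/2\pm r'$ and the remaining mass on $1/2$. It has the same first two moments as $H$. Under $\Pi_{H',K}$, a half-width $W\le r$ has average miss probability at least $\alpha'(1-n/K)$, which exceeds $\alpha$ for large $K$. Thus $\mathbb P(W\le r)\le\delta$ under $\Pi_{H',K}$. By the common step, $\mathbb P(W\le r)\le\delta+n^2/K$ under $\Pi_{H,K}$.

**Part (c).** Linear terms of $T_\psi$ are computed exactly from $\mu_n$. Theorem 1(a), with $g\equiv0$ and $k=n$, estimates the quadratic term with root mean squared error at most $n^{-1/2}$.

Conversely, suppose $\psi$ is not a polynomial of degree at most two. By the Hahn–Banach and Riesz theorems, some finite signed measure on $[0,1]$ annihilates $1,t,t^2$ but not $\psi$. Its positive and negative parts have equal mass. Normalizing them gives laws $H,H'$ with the same first two moments and

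$$
\Delta=\Big|\int\psi\,dH-\int\psi\,dH'\Big|>0 .
$$

Their common mean lies in $(0,1)$ because $H\ne H'$. As $K\to\infty$, $T_\psi$ tends to $\int\psi\,dH$ and $\int\psi\,dH'$ under the two priors, while the total variation between the outputs tends to zero. Hence $\sup_\Pi\mathbb E|\hat T_n-T_\psi|\ge\Delta/2$ for every $n$. ∎

## D Proof of Theorem 6

Let $J=\lceil n^{1/(2s+d)}\rceil$ and partition $[0,1]^d$ into $K=J^d$ equal cubes. Constants may depend on $s$ and $d$.

**Part (a).** Take $k=\lceil n/2\rceil$. For $s=0$, use $g\equiv1/2$.

For $s>0$, let $g$ be the orthogonal series estimator on piecewise polynomials of degree less than $s$, computed from $\mathcal D_{n_0}$ and clipped to $[0,1]$. Before clipping, its integrated variance is $O(K/n)$, and Taylor's theorem bounds its squared bias by $O(J^{-2s})$. Clipping does not increase the error.

In both cases $\mathbb EL=O(n^{-2s/(2s+d)})$, and Theorem 1(a) gives the claim.

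**Parts (b) and (c): a random prior.** Fix a nonzero smooth function $\kappa$, supported inside the unit cube, with $0\le\kappa\le1$. Let $\kappa_c$ be its rescaled copy on cube $c$. For a small constant $a_0\le1/4$ and $a=a_0J^{-s}$, the functions

$$
f_\vartheta=\frac12+a\sum_c\vartheta_c\kappa_c,\qquad\vartheta\in[-1,1]^K,
$$

belong to $\mathcal H^s$. Moreover, $na^2/K\le1$.

Independently for each cube, draw $u_c\sim\mathrm{Unif}(-1,1)$ and $I_c\sim\mathrm{Bernoulli}(\pi)$. These determine a product prior on $\vartheta$:

- if $I_c=0$, then $\vartheta_c=u_c$ with certainty;
- if $I_c=1$, then $\vartheta_c=\pm1$ with probabilities $(1\pm u_c)/2$.

Hypothesis 0 is $\pi=0$, so that the prior is a point mass and $\bar v=0$. Hypothesis 1 is $\pi=\eta K^{-1/2}$ for a small constant $\eta$.

The call returns $f_m$, where $m_c=\mathbb E[\vartheta_c\mid\mathcal D_n]$ is the posterior mean under the drawn prior. A one-call method thus sees only the data and $(m_c)$.

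**Indistinguishability.** Condition on the features, and consider a cube containing $n_c$ of them. Let $p_t(y)$ be the probability of its label vector $y$ when $\vartheta_c=t$.

If $I_c=0$, the pair $(m_c,y)$ has density $q_0(m,y)=p_m(y)/2$.

If $I_c=1$, put $\bar p=\frac{1+u}2p_1+\frac{1-u}2p_{-1}$. Bayes' rule gives

$$
\frac{1+m}2=\frac{(1+u)p_1}{2\bar p},\qquad \frac{dm}{du}=\frac{p_1p_{-1}}{\bar p^2},\qquad 1-m^2=(1-u^2)\frac{p_1p_{-1}}{\bar p^2}.
$$

For fixed $y$, the map $u\mapsto m$ is a bijection of $(-1,1)$. Hence $(m_c,y)$ has density

$$
q_1=\frac{\bar p^3}{2p_1p_{-1}}\le\frac12\max\Big\{\frac{p_1^2}{p_{-1}},\frac{p_{-1}^2}{p_1}\Big\}.
$$

Let $\zeta_i=2a\kappa_c(X_i)\in[0,1/2]$. The sum $\sum_yp_1^4/(p_{-1}^2p_m)$ factors over the observations in the cube, with factors

$$
\frac12\sum_{\sigma=\pm1}\frac{(1+\sigma\zeta_i)^4}{(1-\sigma\zeta_i)^2(1+\sigma m\zeta_i)} .
$$

Each factor is an even function of $\zeta_i$ that equals one at zero. Its second derivative is bounded uniformly over $|m|\le1$ and $|\zeta_i|\le1/2$. It is therefore at most $1+C_1a^2$. The same bound holds with $p_1$ and $p_{-1}$ exchanged, so

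$$
\chi^2(q_1\,\|\,q_0)\le2e^{C_1a^2n_c}.
$$

Given the features, the cubes are independent, with laws $q_0$ under hypothesis 0 and $(1-\pi)q_0+\pi q_1$ under hypothesis 1. The Kullback–Leibler divergence between the two experiments is thus at most

$$
\pi^2\sum_c2\,\mathbb Ee^{C_1a^2n_c}\le2\eta^2\exp\Big\{\frac nK\big(e^{C_1a^2}-1\big)\Big\}\le C_2\eta^2 .
$$

Choose $\eta\le1$ so that this is at most $1/8$. By Pinsker's inequality, the experiments are then within total variation $1/4$.

**Separation.** Under hypothesis 1,

$$
\bar v=\frac{a^2\|\kappa\|^2}K\sum_cI_c(1-m_c^2).
$$

Given the features, the summands are independent and lie in $[0,1]$. Since $\sum_y\bar p=1$, Cauchy–Schwarz gives

$$
\sum_y\frac{p_1p_{-1}}{\bar p}\ge\Big(\sum_y\sqrt{p_1p_{-1}}\Big)^2=\prod_i(1-\zeta_i^2)\ge e^{-8a^2n_c}.
$$

Using $\mathbb E(1-u^2)=2/3$ and convexity, the conditional mean of the sum is at least

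$$
\tfrac23\pi\sum_ce^{-8a^2n_c}\ge\tfrac23\pi Ke^{-8a^2n/K}\ge\tfrac23e^{-8}\eta\sqrt K .
$$

Its conditional variance is at most its conditional mean, and $K\to\infty$. Since $a^2K^{-1/2}\asymp\rho_n$, Chebyshev's inequality shows that $\bar v\ge2c\rho_n$ with probability $1-o(1)$, for some constant $c>0$.

**Conclusion.** Write $\mathbb P_0$ and $\mathbb P_1$ for the two hypotheses. Every one-call method satisfies

$$
\mathbb P_0(\tilde v\ge c\rho_n)+\mathbb P_1(\tilde v<c\rho_n)\ge3/4 .
$$

Under one of the hypotheses, $|\tilde v-\bar v|\ge c\rho_n$ therefore has probability at least $3/8-o(1)$. Averaging over the random prior proves (b).

Under the assumption of (c), $\mathbb P_1(\tilde v\ge c\rho_n)\ge0.9-o(1)$. Hence $\mathbb P_0(\tilde v\ge c\rho_n)\ge0.65-o(1)$. All priors under hypothesis 0 are point masses, which proves (c). ∎
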